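\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Do Transient and Recurrent Times Add or Multiply\\ in the Complexity of Policy Iteration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Markov Decision Process (MDP) with $n$ states, $m$ actions and discount factor $\gamma$. Scherrer (2016) bounded the number of iterations of Policy Iteration (PI), independently of $\gamma$, through the time $\tau_t$ spent in a transient state and the inverse frequency $\tau_r$ of a recurrent state. His bound for Simplex-PI is a product, $\tilde O(n^3m^2\tau_t\tau_r)$. When every state is either always transient or always recurrent, he states a sum, $\tilde O(m(n^2\tau_t+n\tau_r))$, for both Simplex-PI and Howard's PI. We ask whether the two costs really multiply, and what this partition assumption is worth.

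We show that Simplex-PI may need $\Omega(nm^2\tau_t\tau_r)$ iterations \emph{even under the assumption}, for values of $\tau_t$ and $\tau_r$ that range from constant to exponential in $n$. Thus the product bound is optimal in $m$, $\tau_t$ and $\tau_r$ up to logarithmic factors, and the sum bound is false for Simplex-PI. If $d$ states violate the assumption and $\gamma$ is close enough to $1$, we show that Simplex-PI needs only $\tilde O((1+d)nm^2\tau_t\tau_r)$ iterations, which matches the lower bound in all four parameters when $d=0$. Finally, we show that Howard's PI needs $\tilde O(2^dn^2m^2\tau_t\tau_r)$ iterations for every $\gamma$. By an example of Zhong and Ye (2026), an exponential dependence on $d$ cannot be avoided.
\end{abstract}

\section{Introduction}

A {\bf Markov Decision Process (MDP)} has $n$ {\bf states} and $m$ {\bf actions}, the latter being split into non-empty sets $A_1,\dots,A_n$ \citep{puterman}. Using action $b\in A_i$ in state $i$ earns an expected {\bf reward} $r(b)$ and leads to a random state, whose law is the row vector $p(b)$. A {\bf policy} $\pi$ picks one action $\pi(i)\in A_i$ in each state, and so defines a reward vector $r_\pi$ and a stochastic matrix $P_\pi$. Its {\bf value} for the {\bf discount factor} $\gamma\in(0,1)$ is
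\[
v_\pi=(I-\gamma P_\pi)^{-1}r_\pi .
\]
The goal is to find an {\bf optimal policy} $\pi_*$, one that maximizes all components of this vector.

The {\bf advantage} of $b\in A_i$ with respect to $\pi$ is
\[
a_\pi(b)=r(b)+\gamma\,p(b)v_\pi-v_\pi(i).
\]
It vanishes on the actions that $\pi$ uses, and $\pi$ is optimal exactly when no advantage is positive. Policy Iteration (PI) switches to actions of positive advantage until none is left. We study two rules.
\begin{itemize}
\item {\bf Simplex-PI} makes one switch per iteration, to an action of largest advantage in the whole MDP. This is the simplex method with Dantzig's rule.
\item {\bf Howard's PI} switches every state that has an action of positive advantage, to an action of largest advantage in that state.
\end{itemize}
In both cases no value decreases and the value of a switched state increases, so no policy is visited twice. Our results hold for every way of breaking ties.

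For fixed $\gamma$, both algorithms are strongly polynomial \citep{ye,hmz,scherrer}. We are interested here in bounds that survive when $\gamma\to1$. Sections~\ref{sec:spi} and~\ref{sec:hpi} review such bounds and state the new ones. The proofs occupy Sections~\ref{sec:lower}--\ref{sec:howard}.

\section{A sum or a product for Simplex-PI?}\label{sec:spi}

\citet{postye} proved that Simplex-PI is strongly polynomial on deterministic MDPs, whatever the discount factor, and \citet{hkz} improved their bound to $O(n^2m^2\log^2n)$. \citet{scherrer} carried the analysis over to stochastic MDPs by means of two constants.

\begin{definition}[\citet{scherrer}]
Start the Markov chain of a policy $\pi$ from the uniform distribution. Let $\tau_t$ be the largest expected number of visits to $i$, over all $\pi$ and all states $i$ that are transient for $\pi$.\footnote{We set $\tau_t=1/n$ if there is no such pair. Thus $n\tau_t\ge1$ in all cases.} Let $\tau_r$ be the largest inverse long-run frequency of $i$, over all $\pi$ and all states $i$ that are recurrent for $\pi$.
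\end{definition}

A deterministic MDP has $\tau_t\le1$ and $\tau_r\le n$. Throughout, $L=\log_2(2n^3\tau_t\tau_r)$, and $\tilde O$ hides powers of $L$.

\begin{theorem}[{\citet[Theorem 6]{scherrer}}]\label{thm:product}
The number of iterations of Simplex-PI is $\tilde O(n^3m^2\tau_t\tau_r)$.
\end{theorem}

The product comes from two nested loops. An outer loop creates recurrent classes, and after each creation the analysis allows an inner loop to optimize the transient states from scratch. This looks wasteful, especially in the following situation.

\begin{assumption}\label{ass}
Each state is either transient for all policies or recurrent for all policies.
\end{assumption}

\begin{theorem}[{\citet[Theorem 7]{scherrer}}]\label{thm:sum}
Under Assumption~\ref{ass}, the number of iterations of Howard's PI is at most
\begin{equation}\label{eq:sum}
(m-n)\left(\lceil n\tau_r\log(n^2\tau_r)\rceil+\lceil n^2\tau_t\log(n^2\tau_t)\rceil\right).
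\end{equation}
\end{theorem}

The cited theorem asserts the bound~\eqref{eq:sum} for Simplex-PI as well. Its proof counts the iterations that the recurrent states need, and adds those that the transient states need afterwards. This is correct for Howard's PI, which works on both parts at once. For Simplex-PI, it leaves out the transient switches made \emph{before} the recurrent states have converged.

Can these switches be amortized, or can Simplex-PI be forced to redo all of its transient work again and again? Our main result shows that it can be forced to.

\begin{theorem}[Proof in Section~\ref{sec:lower}]\label{thm:lower}
Let $\bar\tau_t\ge16$ and $\bar\tau_r\ge256$, and let $n\ge8\log_2(\bar\tau_t\bar\tau_r)$ and $m\ge3n$ be integers. There is an MDP with $n$ states and at most $m$ actions that satisfies Assumption~\ref{ass}, $\tau_t\le\bar\tau_t$ and $\tau_r\le\bar\tau_r$, and there is an initial policy from which Simplex-PI performs at least
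\[
2^{-21}\,n\,m^2\,\bar\tau_t\,\bar\tau_r
\]
iterations for all $\gamma$ close enough to $1$.
\end{theorem}

The factor $m^2\tau_t\tau_r$ of Theorem~\ref{thm:product} is therefore needed. Two members of the family show that~\eqref{eq:sum} fails for Simplex-PI in two independent ways.

\begin{corollary}[Proof in Section~\ref{sec:lower}]\label{cor:special}
Under Assumption~\ref{ass}, Simplex-PI may need
\begin{itemize}
\item $\Omega(m^2)$ iterations with $14$ states, $\tau_t\le16$ and $\tau_r\le256$;
\item $\Omega(4^\ell)$ iterations with $6\ell+8$ states, at most two actions per state, and $\tau_t+\tau_r=O(2^\ell)$.
\end{itemize}
In particular, it obeys no bound of the form $f(n,\tau_t,\tau_r)\,m^{2-\eta}$ with $f$ non-decreasing, nor of the form $\mathrm{poly}(n,m)(\tau_t+\tau_r)^{2-\eta}$, for any $\eta>0$.
\end{corollary}

Taking $\bar\tau_t=16$ and $\bar\tau_r=n$ in Theorem~\ref{thm:lower} gives $\Omega(n^2m^2)$. So an analysis that uses determinism only through $\tau_t=O(1)$ and $\tau_r=O(n)$ cannot improve the bound of \citet{hkz} by more than logarithmic factors.

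\begin{remark}
The construction borrows several ideas. Its binary counter is in the spirit of \citet{condon}. Small transition probabilities are used to impose priorities on Dantzig's rule by \citet{fs} and \citet{dm}. For general linear programs, \citet{km} tune a Klee--Minty cube so that the number of pivots equals the ratio of the largest to the smallest basic variable. A lower bound linear in $m$ was known for Howard's PI \citep{hansenphd}. The new step is to run two \emph{recurrent} counters whose average rewards overtake each other at every switch, so that a transient counter is alternately run and reset.
\end{remark}

We next show that Theorem~\ref{thm:lower} also has the right power of $n$. It costs nothing to relax Assumption~\ref{ass} at the same time.

\begin{definition}
A state is {\bf ambivalent} if it is transient for some policy and recurrent for another. We write $d$ for the number of ambivalent states, so that Assumption~\ref{ass} reads $d=0$.
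\end{definition}

Let $\one$ be the all-ones vector, and let $x_\pi=(I-\gamma P_\pi^T)^{-1}\one$ be the vector of discounted visits. As in \citet[Remark 1]{scherrer}, we use the discounted version of $\tau_r$:
\[
\tau_r^\gamma=\max\left\{\frac{n}{(1-\gamma)x_\pi(i)}\;:\;\pi\text{ a policy},\ i\text{ recurrent for }\pi\right\}.
\]
By Abel's theorem, $\tau_r^\gamma\to\tau_r$ as $\gamma\to1$. Equation~\eqref{eq:rec} below gives $\tau_r^\gamma\le n\tau_r$ for every $\gamma$.

\begin{theorem}[Proof in Section~\ref{sec:upper}]\label{thm:upper}
For every $\gamma$, the number of iterations of Simplex-PI is
\[
O\left((1+d)\,n\,m^2\,\tau_t\,\tau_r^\gamma\,L^2\right).
\]
\end{theorem}

For $d$ of order $n$, this is the bound announced in the remark just cited. The improvement is the replacement of a factor $n$ by $1+d$. It adapts to stochastic MDPs a principle of \citet{hkz}: when progress is slow, many actions are eliminated together. Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the statement that should replace~\eqref{eq:sum}.

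\begin{corollary}\label{cor:tight}
For parameters as in Theorem~\ref{thm:lower}, consider the MDPs with $n$ states, at most $m$ actions, $\tau_t\le\bar\tau_t$ and $\tau_r\le\bar\tau_r$ that satisfy Assumption~\ref{ass}. Let $\gamma\to1$ in each of them. The worst-case number of iterations of Simplex-PI is
\[
n\,m^2\,\bar\tau_t\,\bar\tau_r
\]
up to a factor $O(\log^2(n\bar\tau_t\bar\tau_r))$.
\end{corollary}

Without Assumption~\ref{ass}, we do not determine the exponent of $n$. It lies between $1$ and $2$ as $\gamma\to1$, and between $1$ and $3$ for the worst $\gamma$.

\section{What is the assumption worth for Howard's PI?}\label{sec:hpi}

We have just seen that, as $\gamma\to1$, Assumption~\ref{ass} saves Simplex-PI at most a factor $\tilde O(n)$. It matters much more for Howard's PI.

\begin{theorem}[\citet{zhongye}]\label{thm:zy}
There are deterministic discounted MDPs with $n$ states and at most two actions per state on which Howard's PI performs $\exp(\Omega(n))$ iterations.
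\end{theorem}

On deterministic MDPs, one can obtain exponential upper bounds by counting cycles \citep{goenka}, or polynomial bounds by modifying the algorithm \citep{gating}. For the unmodified algorithm, the next result fills the range between Theorems~\ref{thm:sum} and~\ref{thm:zy}.

\begin{theorem}[Proof in Section~\ref{sec:howard}]\label{thm:howard}
For every $\gamma$, the number of iterations of Howard's PI is
\[
O\left(2^d\,n^2m^2\,\tau_t\,\tau_r\,L^2\right).
\]
\end{theorem}

When $\tau_t$ and $\tau_r$ are polynomial, Howard's PI thus remains strongly polynomial with $O(\log m)$ ambivalent states. The MDPs of Theorem~\ref{thm:zy} have $d\le n$, $\tau_t\le1$ and $\tau_r\le n$, so $2^d$ cannot be replaced by $2^{o(d)}$, even at the price of a larger polynomial. We do not know whether the product $\tau_t\tau_r$ is needed here.

\citet{scherrer} observed that a new recurrent class need not bring Howard's PI significantly closer to the optimal value. Our proof uses a weaker kind of progress: a new class $C$ does bring it significantly closer to the best value that can be obtained \emph{without leaving $C$}.

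\medskip

We collect here the standard facts used in the proofs. Write $a_\pi^{\pi'}$ for the vector with components $a_\pi(\pi'(i))$. Since $a_\pi^{\pi'}=(I-\gamma P_{\pi'})(v_{\pi'}-v_\pi)$, we have
\begin{equation}\label{eq:id}
v_{\pi'}-v_\pi=(I-\gamma P_{\pi'})^{-1}a_\pi^{\pi'}
\qquad\text{and}\qquad
\one^T(v_{\pi'}-v_\pi)=x_{\pi'}^Ta_\pi^{\pi'}.
\end{equation}
Expanding the inverse as a series shows that
\begin{equation}\label{eq:flux}
x_\pi\ge\one,\qquad \one^Tx_\pi=\frac n{1-\gamma},\qquad x_\pi(i)\le n\tau_t\ \text{ if $i$ is transient for $\pi$}.
\end{equation}
Finally, let $C$ be a recurrent class of $\pi$, with indicator vector $\one_C$ and stationary distribution $\nu$. The long-run frequency of $i\in C$ is at most $\nu(i)$, and $\one_C\ge\nu$. Hence
\begin{equation}\label{eq:rec}
\left[\one_C^T(I-\gamma P_\pi)^{-1}\right](i)\ \ge\ \frac{\nu(i)}{1-\gamma}\ \ge\ \frac1{(1-\gamma)\tau_r}\qquad\text{for all }i\in C.
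\end{equation}

\section{A lower bound for Simplex-PI (Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:special})}\label{sec:lower}

Both statements are instances of the following one.

\begin{lemma}\label{lem:family}
For all integers $M,\ell_t,\ell_r\ge1$ and $F\ge0$, there is an MDP that satisfies Assumption~\ref{ass}, has $4\ell_r+2\ell_t+F+8$ states and $6\ell_r+3\ell_t+2F+3M+5$ actions, and satisfies $\tau_t\le2^{\ell_t+3}$ and $\tau_r\le2^{\ell_r+7}$. From a suitable initial policy, and for all $\gamma$ close enough to $1$, Simplex-PI performs at least
\[
\left(M2^{\ell_r}-1\right)\cdot(F+1)M2^{\ell_t}
\]
iterations on it. If $M=1$, each state has at most two actions.
\end{lemma}

Corollary~\ref{cor:special} follows with $F=0$, taking first $\ell_t=\ell_r=1$, and then $M=1$ and $\ell_t=\ell_r=\ell$.

For Theorem~\ref{thm:lower}, take $\ell_t=\lfloor\log_2\bar\tau_t\rfloor-3$, $\ell_r=\lfloor\log_2\bar\tau_r\rfloor-7$ and $M=\lfloor m/9\rfloor\ge m/10$. Choose $F$ so that there are $n$ states. The hypothesis on $n$ gives $F\ge n/2$, and there are at most $2n+3M\le m$ actions. The number of iterations is at least
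\[
\frac12\cdot\frac n2\cdot\frac{m^2}{100}\cdot\frac{\bar\tau_t}{16}\cdot\frac{\bar\tau_r}{256}\ \ge\ 2^{-21}nm^2\bar\tau_t\bar\tau_r .
\]
The rest of the section proves Lemma~\ref{lem:family}.

\subsection{Part 1: The construction}

We describe an action by a \emph{holding time} $T\ge1$, an \emph{exit law} $q$ and a \emph{total reward} $R$. At each step such an action earns $R/T$. It stays in the current state with probability $1-1/T$, and otherwise moves according to $q$. Rewards are zero unless stated otherwise. Let $\eps=1/(32M)$.

\paragraph{The counter with parameter $\ell$.} Put $S=2^{\ell+2}$, and fix $\lambda>1$ such that
\begin{equation}\label{eq:lambda}
\lambda^\ell\le1+\frac1{7SM}.
\end{equation}
The counter has two states $u_i,w_i$ at each \emph{level} $i=1,\dots,\ell+1$.
\begin{itemize}
\item For $i\le\ell$, state $u_i$ has two actions, which exit to $u_{i+1}$ and to $w_{i+1}$ respectively. State $w_i$ has one action, which exits to each of these two states with probability $1/2$. All three actions have holding time $T_i=(2\lambda)^i$.
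\item Level $\ell+1$ carries the \emph{top actions} $b_0,\dots,b_M$. Those of even index belong to $u_{\ell+1}$ and those of odd index to $w_{\ell+1}$. The holding time of $b_j$ is $S_j=S(1+j/M)\in[S,2S]$.
\end{itemize}
The counter is in \emph{stage} $j$, for $0\le j\le M-1$, when it uses $b_j$ and $b_{j+1}$.

\paragraph{The three blocks.} The MDP consists of three blocks, each built on its own counter.
\begin{itemize}
\item Block $\mathcal R$ is a counter with $\ell=\ell_r$, plus a state $z$. The only action of $z$ has holding time $4S$ and exits to $u_1$ and $w_1$ with probability $1/2$ each. The top action $b_j$ exits to $z$ and has total reward $-\eps^j$.
\item Block $\mathcal R'$ is a copy of $\mathcal R$ with all rewards multiplied by $1-\eta$, where $\eta\in(0,1)$ is chosen in Part~3. Its copy of $z$ is called $z'$.
\item Block $\mathcal T$ is a counter with $\ell=\ell_t$, plus $F$ \emph{followers}, which form level $0$. A follower has two actions of holding time $1$, which exit to $u_1$ and to $w_1$ respectively. The top action $b_j$ exits to $z$ with probability $(2-\eps^j)/3$ and to $z'$ with probability $(1+\eps^j)/3$.
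\end{itemize}
In the \emph{initial policy} of a block, the counter is in stage $0$, each $u_i$ with $i\le\ell$ exits to $u_{i+1}$, and the followers (if any) exit to $u_1$. The numbers of states and actions are those given in Lemma~\ref{lem:family}.

\begin{lemma}\label{lem:tau}
Under every policy, $\mathcal R$ and $\mathcal R'$ are recurrent classes whose stationary probabilities are at least $1/(7S)$, where $S=2^{\ell_r+2}$, and the states of $\mathcal T$ are transient. Moreover, $\tau_t\le2^{\ell_t+3}$ and $\tau_r\le2^{\ell_r+7}$.
\end{lemma}

\begin{proof}
The chain never returns to a state of $\mathcal T$ that it has left, and holding times in $\mathcal T$ are at most $2^{\ell_t+3}$. This proves the claims on $\mathcal T$ and $\tau_t$.

In $\mathcal R$, call \emph{lap} the trajectory between two successive entries into $z$. A lap goes through one state of each level. Since $\sum_{i\le\ell}T_i\le\lambda^\ell2^{\ell+1}\le S$, its expected length lies between $4S$ and $7S$. Each state of level $i+1$ is entered with at least half the probability of $w_i$, so each state of level $i$ is entered with probability at least $2^{-i}$. Its holding time is at least $2^i$. Thus every state of $\mathcal R$ is occupied for at least one step per lap on average, and has stationary probability at least $1/(7S)$. The same holds in $\mathcal R'$.

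Each of the two classes is reached with probability at least $1/3$ from any state of $\mathcal T$. As they have the same size, this is also true from the uniform distribution. So $\tau_r\le21S\le2^{\ell_r+7}$.
\end{proof}

\subsection{Part 2: The run of a single block}

We first compute the advantages in the limit $\gamma\to1$. Fix a policy $\pi$, and let $g$ and $g'$ be its \emph{gains} (long-run average rewards) in $\mathcal R$ and $\mathcal R'$.

On $\mathcal R$ we have the expansion $v_\pi=\frac g{1-\gamma}\one+h+o(1)$, where $h$ is the bias vector \citep[Section 8.2]{puterman}. The advantage of an action $(T,q,R)$ of a state $s$ therefore tends to
\begin{equation}\label{eq:score}
\frac{R-gT+qh-h(s)}T .
\end{equation}
The same holds on $\mathcal R'$, with $g'$. For $s\in\mathcal T$, define instead $h(s)=\lim(1-\gamma)v_\pi(s)$, the expected gain of the class reached from $s$. Then $1-\gamma$ times the advantage tends to $(qh-h(s))/T$, which is~\eqref{eq:score} with $R$ and $g$ replaced by $0$. In each block we call this limit the \emph{score} of the action. Actions in use have score $0$.

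We treat $\mathcal R$ and $\mathcal T$ together by setting
\[
\phi_j=-\theta\eps^j+\kappa S_j,\qquad\text{where}\qquad
(\theta,\kappa)=\begin{cases}(1,\,-g)&\text{in }\mathcal R,\\ \left((g-g')/3,\,0\right)&\text{in }\mathcal T.\end{cases}
\]
Up to an additive constant shared by the two top states, $h=\phi_j$ at a top state that uses $b_j$. At that state,
\begin{equation}\label{eq:top}
\text{the score of $b_l$ is }\ (\phi_l-\phi_j)/S_l .
\end{equation}
Let $\delta_i=h(u_i)-h(w_i)$. For $1\le i\le\ell$, the two states of level $i$ have the same holding time, so
\begin{equation}\label{eq:half}
\delta_i=\tfrac12\delta_{i+1}\ \text{ if $u_i$ exits to $u_{i+1}$},\qquad
\delta_i=-\tfrac12\delta_{i+1}\ \text{ if $u_i$ exits to $w_{i+1}$}.
\end{equation}
In both cases the unused action of $u_i$ has score $-2\delta_i/T_i$, which is positive exactly when $\delta_i<0$. The unused action of a follower has score $-\delta_1$ if the follower currently exits to $u_1$, and $\delta_1$ otherwise. Hence, for $0\le i\le\ell$,
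\begin{equation}\label{eq:low}
\text{an unused action of level $i$ has a score of absolute value }\ \frac4S\,\lambda^{-i}\,|\delta_{\ell+1}| .
\end{equation}

\begin{lemma}\label{lem:stage}
Consider $\mathcal R$, or $\mathcal T$ with $\theta>0$, in stage $j$, and let $\omega_j=\theta\eps^j/S$.
\begin{enumerate}
\item[(i)] The sign of $\delta_{\ell+1}$ is $(-1)^{j+1}$.
\item[(ii)] The numbers in~\eqref{eq:low} lie in $[3\omega_j,5\omega_j]$.
\item[(iii)] The top actions $b_l$ with $l<j$ have negative scores. If $j\le M-2$, then $b_{j+2}$ is the unique top action of largest score, and its score lies in $[\frac14\omega_j,\frac54\omega_j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scores in $\mathcal T$ are proportional to $\theta$, so we may take $\theta=1$. In $\mathcal R$, a lap has expected reward in $[-\eps^j,0)$ and expected length at least $4S$. So in both blocks $0\le\kappa\le\eps^j/(4S)$. It follows that $\phi_l$ is strictly increasing in $l$, which gives (i) and the first claim of (iii). Moreover,
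\begin{equation}\label{eq:signal}
|\delta_{\ell+1}|=\phi_{j+1}-\phi_j=(1-\eps)\eps^j+\frac{\kappa S}M\ \in\ \left[\tfrac{31}{32}\eps^j,\ \tfrac54\eps^j\right].
\end{equation}
As $\lambda^\ell\le57/56$, this gives (ii).

Now let $j\le M-2$ and $B=\eps^j-\kappa S_j\in[\eps^j/2,\eps^j]$. For $l\ge j+2$, Equation~\eqref{eq:top} shows that the score of $b_l$ is at most
\[
\frac{\phi_l-\phi_j}{S_l}=\kappa+\frac{B-\eps^l}{S_l},
\]
with equality for $l=j+2$. If $l>j+2$, then
\[
\frac{S_{j+2}}{S_l}\le1-\frac1{2M}<1-2\eps^2\le\frac{B-\eps^{j+2}}B ,
\]
so $B/S_l<(B-\eps^{j+2})/S_{j+2}$, and $b_l$ has a smaller score than $b_{j+2}$. Finally, the score of $b_{j+2}$ is at most $\kappa+B/S\le\frac54\omega_j$, and at least $(\eps^j-\eps^{j+2})/(2S)\ge\frac14\omega_j$.
\end{proof}

The \emph{limit run} of a block starts from its initial policy, and switches to an action of largest score in the block as long as this score is positive. For $\mathcal T$, the number $\theta$ is held fixed.

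\begin{lemma}\label{lem:run}
The limit run of $\mathcal R$ makes $M2^{\ell_r}-1$ switches. For $\theta>0$, the limit run of $\mathcal T$ makes $(F+1)M2^{\ell_t}-1$ switches. At each switch the action of largest score is unique, except for ties among followers. At the end, all unused actions have negative scores.
\end{lemma}

\begin{proof}
Consider the integer
\[
Z=\sum_{1\le i\le\ell,\ \delta_i<0}2^{i-1}.
\]
By Lemma~\ref{lem:stage}(i) and Equation~\eqref{eq:half}, the signs of the $\delta_i$ depend only on the stage and on the actions at $u_1,\dots,u_\ell$. Initially $Z=2^\ell-1$. By Equation~\eqref{eq:low} and Lemma~\ref{lem:stage}(ii)--(iii), the run always acts at the lowest level that has a positive score. There are four cases.
\begin{itemize}
\item Some follower has a positive score. Then such a follower is switched. No state leads to a follower, so the scores of the other states do not change.
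\item Otherwise, if $Z>0$, the state $u_i$ with the least $i$ such that $\delta_i<0$ is switched. This reverses the signs of $\delta_1,\dots,\delta_i$ and no others, so $Z$ decreases by exactly one.
\item Otherwise, if the stage is $j\le M-2$, then $b_{j+2}$ replaces $b_j$. The stage becomes $j+1$, all signs are reversed, and $Z$ becomes $2^\ell-1$.
\item Otherwise all unused actions have negative scores, and the run ends.
\end{itemize}
The counter itself thus makes $M(2^\ell-1)+M-1=M2^\ell-1$ switches. Each of them reverses the sign of $\delta_1$. So every follower is switched once at the beginning and once after each of them, that is $M2^\ell$ times.
\end{proof}

When $\theta$ is negative, block $\mathcal T$ is pushed back to where it started.

\begin{lemma}\label{lem:reset}
Let $\theta<0$. Under the initial policy of $\mathcal T$, all unused actions of $\mathcal T$ have negative scores. Under any other policy of $\mathcal T$, some action of $\mathcal T$ has a positive score.
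\end{lemma}

\begin{proof}
Now $\phi_l$ is strictly decreasing in $l$. If $b_0$ or $b_1$ is unused, it has a positive score by~\eqref{eq:top}. If both are used, the other top actions have negative scores and $\delta_{\ell+1}>0$. In that case, if some $u_i$ exits to $w_{i+1}$, then $\delta_i<0$ for the largest such $i$, and the unused action of $u_i$ has a positive score. If there is no such $i$, all $\delta_i$ are positive. The unused actions of $u_1,\dots,u_\ell$ then have negative scores, and that of a follower has a negative score if the follower exits to $u_1$ and a positive score otherwise.
\end{proof}

\subsection{Part 3: The two recurrent blocks overtake each other}

We need Simplex-PI to alternate strictly between $\mathcal R$ and $\mathcal R'$. This is the purpose of Condition~\eqref{eq:lambda}. It makes the priorities among levels so slight that they are outweighed by the effect of the growing gain.

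\begin{lemma}\label{lem:monotone}
Let $N=M2^{\ell_r}-1$. Along the limit run of $\mathcal R$, the gains $g_k$ and the scores $\alpha_k$ of the switches satisfy
\[
g_0<g_1<\dots<g_N<0\qquad\text{and}\qquad\alpha_0>\alpha_1>\dots>\alpha_{N-1}>0 .
\]
\end{lemma}

\begin{proof}
Suppose that a switch of score $\alpha_k$ at state $s$ leads to a policy $\pi'$ with stationary distribution $\nu'$. With $h$ the bias before the switch,
\begin{align}
g_{k+1}-g_k&=\nu'^T\left(r_{\pi'}-g_k\one+P_{\pi'}h-h\right)&&\{\nu'^TP_{\pi'}=\nu'^T\}\notag\\
&=\nu'(s)\,\alpha_k&&\{\text{actions in use have score }0\}\notag\\
&\ge\alpha_k/(7S).&&\{\text{Lemma~\ref{lem:tau}}\}\label{eq:gain}
\end{align}
So the gains increase. They are negative because every lap has a negative reward.

Let this switch occur in stage $j$, with $k<N-1$. If it is at the top level, then $\alpha_{k+1}\le5\eps\omega_j<\frac14\omega_j\le\alpha_k$ by Lemma~\ref{lem:stage}. If it is at a lower level and the next one is at the top level, then $\alpha_{k+1}\le\frac54\omega_j<3\omega_j\le\alpha_k$.

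There remains the case where both switches are at lower levels. Then $\alpha_k\ge3\eps^j/S$. By~\eqref{eq:gain} and~\eqref{eq:signal}, the switch reduces $|\delta_{\ell+1}|$ by at least $3\eps^j/(7SM)$, which is more than a fraction $1/(7SM)$ of its value. Equations~\eqref{eq:low} and~\eqref{eq:lambda} give
\[
\frac{\alpha_{k+1}}{\alpha_k}\le\lambda^\ell\left(1-\frac1{7SM}\right)<1.\qedhere
\]
\end{proof}

The limit run of $\mathcal R'$ visits the same policies as that of $\mathcal R$, with gains and scores multiplied by $1-\eta$. Put $\alpha_N=0$. By Lemma~\ref{lem:monotone}, we can fix $\eta>0$ so small that
\begin{equation}\label{eq:interleave}
\alpha_k>(1-\eta)\alpha_k>\alpha_{k+1}\qquad\text{and}\qquad g_k<(1-\eta)g_k<g_{k+1}\qquad(0\le k<N).
\end{equation}
The MDP is now fully specified. It has finitely many policies and actions. So, for all $\gamma$ close enough to $1$, the following statements hold under every policy.
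\begin{enumerate}
\item[(a)] An action of non-zero score has an advantage of the same sign.
\item[(b)] A strict inequality between the scores of two actions that are both in $\mathcal T$, or both in $\mathcal R\cup\mathcal R'$, also holds between their advantages.
\item[(c)] An action of $\mathcal T$ with a positive score has a larger advantage than all actions of $\mathcal R\cup\mathcal R'$. Indeed, its advantage tends to $+\infty$ while theirs converge.
\end{enumerate}
Fix such a $\gamma$. Say that Simplex-PI is at \emph{position $k$} if $\mathcal R$ and $\mathcal R'$ have both made the first $k$ switches of their limit runs and $\mathcal T$ uses its initial policy. We start at position $0$. From position $k<N$, the algorithm does the following.
\begin{enumerate}
\item We have $g=g_k<(1-\eta)g_k=g'$, so $\theta<0$. By Lemma~\ref{lem:reset} and (a), no action of $\mathcal T$ has a positive advantage. By~\eqref{eq:interleave} and (b), block $\mathcal R$ makes its next switch.
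\item Now $g=g_{k+1}>g'$, so $\theta>0$. By (b), (c) and Lemma~\ref{lem:run}, Simplex-PI executes a whole limit run of $\mathcal T$, which takes $(F+1)M2^{\ell_t}-1$ iterations.
\item At the end of that run, no action of $\mathcal T$ has a positive advantage. By~\eqref{eq:interleave} and (b), block $\mathcal R'$ makes its next switch.
\item Now $g'=(1-\eta)g_{k+1}>g$, so $\theta<0$ again. By Lemma~\ref{lem:reset} and (c), Simplex-PI acts in $\mathcal T$ as long as this block does not use its initial policy. Since no policy is visited twice, it reaches position $k+1$.
\end{enumerate}
Each of these $N$ rounds takes at least $(F+1)M2^{\ell_t}$ iterations. This proves Lemma~\ref{lem:family}.

\section{A matching upper bound for Simplex-PI (Proof of Theorem~\ref{thm:upper})}\label{sec:upper}

We keep the two nested loops of \citet{postye} and \citet{scherrer}. An iteration from $\pi$ to $\pi'$ is a \emph{creation} if it switches a state that is recurrent for $\pi'$. If it is not, every recurrent class of $\pi'$ is a recurrent class of $\pi$ with the same actions, and hence with the same values. A \emph{phase} is a maximal sequence of consecutive iterations that are not creations.

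The \emph{scale} of a number $y>0$ is the integer power of two $D$ such that $D\le y<2D$. We use two simple facts. An interval $[\alpha,Q\alpha]$ with $\alpha>0$ meets at most $2+\log_2Q$ scales. A sequence of numbers of scale $D$ that decreases by at least $D/Q$ at each step has at most $1+Q$ terms.

\subsection{Part 1: The length of a phase}

Let $\pi_0,\dots,\pi_K=\rho$ be the policies of a phase. Define
\[
\Delta_k=v_\rho-v_{\pi_k}\ge0,\qquad D_k=\one^T\Delta_k,\qquad c(b)=-a_\rho(b).
\]
Write $c_\pi$ for the vector with components $c(\pi(i))$. By~\eqref{eq:id},
\begin{equation}\label{eq:delta}
\Delta_k=c_{\pi_k}+\gamma P_{\pi_k}\Delta_k,\qquad\text{so that}\qquad c(\pi_k(i))\le D_k\ \text{ for all }i.
\end{equation}

\begin{lemma}\label{lem:scales}
For either algorithm, the positive numbers $D_0,\dots,D_{K-1}$ have $O(mL)$ distinct scales.
\end{lemma}

\begin{proof}
Fix $k<K$. If $i$ is recurrent for $\pi_k$, then $\Delta_k(i)=\Delta_0(i)$. Let $\alpha$ be the largest among the numbers $\Delta_0(i)$, for $i$ recurrent for $\pi_k$, and $c(\pi_k(i))$, for $i$ transient for $\pi_k$. Then $0\le\alpha\le D_k$. Iterate~\eqref{eq:delta} along the chain of $\pi_k$ until it first meets a recurrent state, and sum over the starting states. With~\eqref{eq:flux}, this gives
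\[
D_k\ \le\sum_{i\text{ transient}}x_{\pi_k}(i)\,c(\pi_k(i))+n\alpha\ \le\ 2n^2\tau_t\,\alpha .
\]
So $D_k\in[\alpha,2n^2\tau_t\alpha]$, where $\alpha$ comes from a list of $m+n\le2m$ numbers that does not depend on $k$.
\end{proof}

\begin{lemma}\label{lem:phase}
A phase of Simplex-PI has $O((1+d)nm\tau_tL)$ iterations.
\end{lemma}

\begin{proof}
For a scale $D$, let
\[
B_D=\left\{b\;:\;\frac D{2n^2\tau_t}<c(b)<2D\right\}.
\]
Take $k<K$ such that $D_k$ has scale $D$. We compare $\pi_k$ with a policy that is nearly as good as $\rho$ but differs from $\pi_k$ in few states:
\[
\sigma(i)=\begin{cases}\rho(i)&\text{if $i$ is ambivalent or }\pi_k(i)\in B_D,\\ \pi_k(i)&\text{otherwise.}\end{cases}
\]
A state that is recurrent for all policies is not switched during a phase. Hence $\sigma$ differs from $\rho$ only in states that are transient for all policies. In such a state, $c(\sigma(i))\le D/(2n^2\tau_t)$ by~\eqref{eq:delta} and the definition of $B_D$. As $c_\rho=0$, Equations~\eqref{eq:id} and~\eqref{eq:flux} yield
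\begin{equation}\label{eq:hybrid}
\one^T(v_\rho-v_\sigma)=x_\sigma^Tc_\sigma\le n\cdot n\tau_t\cdot\frac D{2n^2\tau_t}=\frac D2 .
\end{equation}
Moreover, $\sigma$ agrees with $\rho$ on every recurrent class of $\sigma$. Such a class is thus a recurrent class of $\rho$, and on it $\rho$ agrees with $\pi_k$. So the states where $\sigma$ differs from $\pi_k$ are transient for $\sigma$, and there are at most $d+|B_D|$ of them. Let $\bar a=\max_ba_{\pi_k}(b)$. Then
\begin{align*}
D/2&\le\one^T(v_\sigma-v_{\pi_k})&&\{D_k\ge D\text{ and Equation~\eqref{eq:hybrid}}\}\\
&=x_\sigma^Ta_{\pi_k}^\sigma&&\{\text{Equation~\eqref{eq:id}}\}\\
&\le(d+|B_D|)\,n\tau_t\,\bar a&&\{\text{Equation~\eqref{eq:flux}}\}\\
&\le(d+|B_D|)\,n\tau_t\,(D_k-D_{k+1}).&&\{\text{the switch has advantage $\bar a$, and }x_{\pi_{k+1}}\ge\one\}
\end{align*}
Therefore at most $1+2n\tau_t(d+|B_D|)$ of the $D_k$ have scale $D$. Each action belongs to $B_D$ for $O(L)$ scales $D$, so $\sum_D|B_D|=O(mL)$. Summing over the $O(mL)$ scales of Lemma~\ref{lem:scales} proves the claim.
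\end{proof}

\subsection{Part 2: The number of creations}

This part is the argument of \citet{postye} and \citet{scherrer}, restated in terms of scales.

\begin{lemma}\label{lem:creations}
Simplex-PI performs $O(m\tau_r^\gamma L)$ creations.
\end{lemma}

\begin{proof}
Let $(\pi_k)$ now denote the whole run, and let $E_k=\one^T(v_{\pi_*}-v_{\pi_k})$. If iteration $k$ switches state $s$ with advantage $\bar a$, then $E_k=x_{\pi_*}^Ta_{\pi_k}^{\pi_*}\le n\bar a/(1-\gamma)$. If it is a creation, then
\[
E_k-E_{k+1}=x_{\pi_{k+1}}(s)\,\bar a\ \ge\ \frac{n\bar a}{(1-\gamma)\tau_r^\gamma}\ \ge\ \frac{E_k}{\tau_r^\gamma}.
\]
So at most $1+\tau_r^\gamma\le2\tau_r^\gamma$ creations start at any given scale of $E_k$.

Next, put $c_*(b)=-a_{\pi_*}(b)\ge0$, so that $E_k=\sum_ix_{\pi_k}(i)\,c_*(\pi_k(i))$. Let state $i$ give the largest term, and let $b=\pi_k(i)$. According to whether $i$ is transient or recurrent for $\pi_k$, the number $E_k$ lies in
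\[
\left[c_*(b),\ n^2\tau_t\,c_*(b)\right]\qquad\text{or in}\qquad
\left[\frac{n\,c_*(b)}{(1-\gamma)\tau_r^\gamma},\ \frac{n^2c_*(b)}{1-\gamma}\right].
\]
There are at most $2m$ such intervals with $c_*(b)>0$. Each meets $O(L)$ scales, because $\tau_r^\gamma\le n\tau_r$.
\end{proof}

There is at most one more phase than there are creations, so Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:phase} and~\ref{lem:creations}.

\section{A bound for Howard's PI with ambivalent states (Proof of Theorem~\ref{thm:howard})}\label{sec:howard}

Creations, phases and scales are defined as in Section~\ref{sec:upper}.

\begin{lemma}\label{lem:hphase}
A phase of Howard's PI has $O(nm\tau_tL)$ iterations.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:scales}. By~\eqref{eq:id} and the definition of Howard's rule,
\[
v_{\pi_{k+1}}\ \ge\ v_{\pi_k}+a_{\pi_k}^{\pi_{k+1}}\ \ge\ v_{\pi_k}+a_{\pi_k}^{\rho}\ =\ r_\rho+\gamma P_\rho v_{\pi_k},
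\]
so $\Delta_{k+1}\le\gamma P_\rho\Delta_k$. The vector $\Delta_k$ vanishes on the recurrent states of $\rho$. Hence
\[
\sum_{l=k}^{K}D_l\ \le\ \one^T(I-\gamma P_\rho)^{-1}\Delta_k\ =\ x_\rho^T\Delta_k\ \le\ n\tau_t\,D_k .
\]
Applied to the first index $k$ of a given scale, this shows that fewer than $2n\tau_t$ indices have that scale. We conclude with Lemma~\ref{lem:scales}.
\end{proof}

Let $\mathcal C$ be the family of all sets of states that form a recurrent class of some policy. For $C\in\mathcal C$, let $m_C=\sum_{i\in C}|A_i|$. An iteration from $\pi$ to $\pi'$ \emph{creates $C$} if $C$ is a recurrent class of $\pi'$ and contains a switched state. Every creation creates at least one member of $\mathcal C$.

\begin{lemma}\label{lem:hclass}
Howard's PI creates a given set $C\in\mathcal C$ at most $O(m_C\,n\tau_rL)$ times.
\end{lemma}

\begin{proof}
Consider the MDP restricted to the states of $C$ and to their actions that cannot leave $C$. Let $\rho$ be a policy that coincides on $C$ with an optimal policy of this restricted MDP. Then $c(b)=-a_\rho(b)\ge0$ for all actions $b$ of the restricted MDP. The sequence
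\[
\Phi_k=\one_C^T(v_\rho-v_{\pi_k})
\]
is non-increasing along the whole run.

Suppose that the iteration from $\pi_k$ to $\pi_{k+1}$ creates $C$. Let $\bar a>0$ be the largest advantage with respect to $\pi_k$ among all actions of the states of $C$. Put $y^T=\one_C^T(I-\gamma P_{\pi_{k+1}})^{-1}$. This vector is supported on $C$, and its entries sum to at most $n/(1-\gamma)$. Under Howard's rule, the vector $a_{\pi_k}^{\pi_{k+1}}$ is non-negative and equals $\bar a$ in some state of $C$. Therefore
\begin{align*}
\Phi_k-\Phi_{k+1}&=y^Ta_{\pi_k}^{\pi_{k+1}}\ \ge\ \frac{\bar a}{(1-\gamma)\tau_r},&&\{\text{Equations~\eqref{eq:id} and~\eqref{eq:rec}}\}\\
\Phi_k&=\one_C^T(I-\gamma P_\rho)^{-1}a_{\pi_k}^\rho\ \le\ \frac{n\bar a}{1-\gamma},&&\{\rho\text{ does not leave }C\}\\
\Phi_{k+1}&=y^Tc_{\pi_{k+1}}\ \ge\ 0.&&\{\pi_{k+1}\text{ does not leave }C\}
\end{align*}
List the values $\Phi_{k+1}$ over the iterations that create $C$. They are non-negative and strictly decreasing, and each is at most $1-1/(n\tau_r)$ times the previous one. So at most one of them is zero, and at most $1+n\tau_r$ of them share a scale.

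Finally, let $b$ maximize $c$ among the actions that $\pi_{k+1}$ uses in $C$. The last line of the display and~\eqref{eq:rec} give
\[
\frac{c(b)}{(1-\gamma)\tau_r}\ \le\ \Phi_{k+1}\ \le\ \frac{n\,c(b)}{1-\gamma}.
\]
There are at most $m_C$ choices for $b$, so the positive values of the list have $O(m_CL)$ scales.
\end{proof}

\begin{lemma}\label{lem:count}
Each state belongs to at most $2^d$ members of $\mathcal C$.
\end{lemma}

\begin{proof}
Let $C$ and $C'$ be recurrent classes of $\pi$ and $\pi'$ that share a state, and let $j\in C\setminus C'$. Consider the policy that follows $\pi'$ on $C'$ and $\pi$ elsewhere. Under $\pi$ there is a path of positive probability from $j$ to the shared state, and the new policy can follow this path until it first enters $C'$. It then stays in $C'$ forever. So $j$ is transient for the new policy, and is therefore ambivalent. By symmetry, $C$ and $C'$ differ only in ambivalent states, which proves the claim.
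\end{proof}

By Lemma~\ref{lem:count}, $\sum_{C\in\mathcal C}m_C\le2^dm$. Lemma~\ref{lem:hclass} then bounds the number of creations by $O(2^dmn\tau_rL)$. Multiplying by the length of a phase (Lemma~\ref{lem:hphase}) proves Theorem~\ref{thm:howard}.

\end{document}
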